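# Paying Paul Without Robbing Peter: Externality-Free Fairness Interventions and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Making a score fair for one sensitive attribute can make it less fair for another. When the second attribute is not recorded, even the sign of this externality may be unidentified. We ask whether harm can be ruled out by design, given only a census table for the hidden attribute, and we answer for all interventions, including randomized and retrained ones.

First, if the observed groups overlap and the data leave open that the score is already fair for the hidden attribute, every harmless intervention is a *lottery*. Each person either receives an attribute-blind transformation of their score or, with a probability common to everyone, a fresh draw that depends only on their census stratum. Second, we determine the price. For scores whose Wasserstein disparity is at most a fraction $u$ of their variance, barycentric correction costs at most that fraction. Harmless correction costs a fraction of order $\min\{1,(u/\theta^2)^{1/3}\}$ in the worst case, where $\theta$ is an explicit function of the table. Third, for smooth scores with small disparity $\mathcal U_1$, we find the trade-off between cost and harm. The smallest worst-case externality at cost $c$ has order $\mathcal U_1/\sqrt c$ up to a sharp threshold, given by a linear program, and is zero beyond it.

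## 1 Introduction

Fairness interventions act on the attributes that a practitioner records, but they also affect groups that are not recorded. An insurer who equalizes scores across sexes may open a gap between racial groups without being able to measure it. Such effects are common in experiments [4].

Fernandes Machado, Jamotton and Charpentier [8] call these effects cross-attribute externalities and study them for the Wasserstein barycentric correction. Given external information on how the two attributes are associated, they describe the set of possible externalities. That set often contains values of both signs. This leaves the practitioner's main question open: *is the risk a defect of this particular correction, or must every correction run it?*

We show that the risk can be removed without ever observing the hidden attribute. The mechanism is a lottery whose draws are balanced against the census table. Under natural assumptions no other mechanism works, and any substantially cheaper correction can create as much hidden disparity as the barycentric one, up to a constant factor.

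### 1.1 Related Work

The barycentric correction is the least costly way to obtain demographic parity [5, 14]. Sequential versions for several observed attributes are proposed in [11]. Our indices and our notion of externality follow [8], which is the closest work and analyzes one fixed correction. Combining a sample with a census table is also the setting of Kallus, Mao and Zhou [12], who bound the disparity of a given decision rule. We instead optimize over the intervention.

Existing no-harm guarantees address different questions. Awasthi, Kleindessner and Morgenstern [2] show that equalized odds post-processing, trained on a noisy attribute, does not increase bias for the true attribute. They assume conditional independence and use the true attribute at test time. Multiaccuracy post-processing [13] protects subgroup accuracy rather than parity. Attribute-blind corrections [6, 9, 16] use the distribution of the data within each protected group, which is unknown here.

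Randomized post-processing is well established [10]. Pleiss et al. [15] replace a random fraction of predictions by a group's base rate, a precursor of our lotteries. Our Lipschitz condition is the Wasserstein version of that of Dwork et al. [7]. The proofs also use standard ideas: only additive functions have expectations determined by two marginals; a kernel can be split along a common minorant, as in Doeblin's decomposition; Gaussian smoothing converts transport bounds into total variation bounds; and barycenters admit dual potentials [1].

To our knowledge, the following results are new.

- We classify the interventions that cannot create a hidden disparity (Theorem 2.2), and the rules that cannot increase one under any score distribution (Proposition 2.4).
- We construct a harmless correction for every square-integrable score. Its worst-case cost is optimal, up to constants, for every positive census table (Theorem 3.1).
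- We determine the trade-off between cost and externality for small disparities, including the exact leading constant in the cost of removing all harm (Theorem 3.2).

Section 2 gives the classification, Section 3 the bounds on cost, and Section 4 an example. The Appendix contains all proofs.

## 2 Harmless Interventions for an Unavailable Attribute

### 2.1 Indices, Census Tables and Externalities

Let $X$, with values in a standard Borel space, contain everything the practitioner records. Its law is known. Two functions of $X$ are distinguished:

- the score $Z$, with law $\mu$ and variance $\sigma^2\in(0,\infty)$;
- a finite-valued *stratum* $S$, with $p_s=\mathbb P(S=s)>0$.

The targeted attribute $D_1$ is a function of $S$ and has $k\ge2$ categories. For example, $S$ may be $D_1$ itself, or $D_1$ together with a region.

The hidden attribute $D_2$ takes values in $\{1,\dots,\ell\}$, with $\ell\ge2$. A *census table* gives $q_h(s)=\mathbb P(D_2=h\mid S=s)$, and we assume $\bar q_h=\mathbb P(D_2=h)>0$. The table is *positive* if every $q_h(s)>0$. A *compatible law* is a choice of $\pi_h(X)=\mathbb P(D_2=h\mid X)$ with $\mathbb E[\pi_h(X)\mid S]=q_h(S)$. It is *neutral* if it makes $Z$ independent of $D_2$.

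Disparity is measured by the barycentric index

$$
\mathcal U_j(Z)=\inf_{\nu\in\mathcal P_2(\mathbb R)}\sum_a\mathbb P(D_j=a)\,W_2^2\big(\mathcal L(Z\mid D_j=a),\nu\big),\tag{1}
$$

which vanishes exactly when $Z\perp D_j$.

An *intervention* draws a square-integrable new score $Y$ from a Markov kernel $K(X,\cdot)$, independently of $D_2$ given $X$. This includes any fixed retrained model. An intervention is a *repair* if $Y\perp D_1$. Its *cost* is $\mathbb E(Y-Z)^2$, which is the excess squared risk when $Z$ is the regression function.

We recall the barycentric repair [5, 14]. Let $Q_a$ be the quantile function of $Z$ given $D_1=a$. Write $Z=Q_{D_1}(U)$, where the rank $U$, randomized at atoms, is uniform and independent of $D_1$. Then

$$
Z_1=\sum_a\mathbb P(D_1=a)Q_a(U)=\mathbb E[Z\mid U]
$$

is a repair of minimal cost, and this cost is $\mathcal U_1(Z)$.

The *worst-case externality* and the *worst-case new disparity* of an intervention are

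$$
\mathcal E(Y)=\sup_{\text{compatible laws}}\big[\mathcal U_2(Y)-\mathcal U_2(Z)\big],
\qquad
\mathcal N(Y)=\sup_{\text{neutral laws}}\mathcal U_2(Y).
$$

The intervention is **harmless** if $\mathcal E(Y)\le0$. The constant $Y=\mathbb EZ$ is always a harmless repair, at cost $\sigma^2$.

### 2.2 Lotteries

A *lottery* is an intervention of the form

$$
K(X,\cdot)=(1-\varepsilon)M(Z,\cdot)+\varepsilon\kappa_S\quad\text{almost surely},\tag{2}
$$

where $\varepsilon\in[0,1]$ is a constant, $M$ is a Markov kernel on $\mathbb R$, and each $\kappa_s$ is a probability measure. It is *balanced* if

$$
\sum_s\mathbb P(S=s\mid D_2=h)\,\kappa_s=\bar\kappa:=\sum_sp_s\kappa_s\quad\text{for every }h.
$$

Balance can be checked from the table alone. A kernel $M$ with values in $\mathcal P_2(\mathbb R)$ is *nonexpansive* if $W_2(M(z),M(z'))\le|z-z'|$ for all $z,z'$. Keeping the score unchanged is one example.

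**Proposition 2.1 (A certificate for lotteries).** *Let $Y$ be a lottery with nonexpansive $M$, and let $L\sim\kappa_S$. Under every compatible law,*

$$
\mathcal U_2(Y)\le(1-\varepsilon)\,\mathcal U_2(Z)+\varepsilon\,\mathcal U_2(L).\tag{3}
$$

*The last term is the same under all compatible laws. It vanishes if the lottery is balanced, and the lottery is then harmless.* The proof is in Appendix A.2.

This guarantee does not depend on the score distribution. Errors in estimating that distribution can affect parity for $D_1$, but cannot make such a balanced lottery harmful.

### 2.3 Every Harmless Intervention Is a Lottery

The converse uses two assumptions.

- **(A1) Overlap.** $\mathbb P(S=s\mid Z)>0$ almost surely, for every $s$.
- **(A2) Initial fairness is not ruled out.** Some neutral law has all its $\pi_h$ bounded away from zero.

Assumption (A2) holds whenever $D_2\perp S$. By (10) below, it also holds for a positive table when $Z$ depends weakly on $S$. Some such assumption is needed: if $D_2=D_1$, every repair is harmless.

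**Theorem 2.2 (Classification).** *Under (A1) and (A2), the following are equivalent.*

1. *$Y\perp D_2$ under every neutral law, that is, $\mathcal N(Y)=0$.*
2. *$Y$ is a balanced lottery.*
3. *There is a single Markov kernel $\bar K$ on $\mathbb R$ such that, under every compatible law, $\mathcal L(Y\mid D_2=h)=\mathcal L(Z\mid D_2=h)\bar K$ for all $h$.*

*In particular, every harmless intervention is a balanced lottery. Any other intervention has $\mathcal U_2(Y)>0$ on a subset of the neutral laws that is open and dense in total variation.* The proof is in Appendix A.3.

Condition 3 says that the new score is a garbling of the old one, in the sense of Blackwell [3]. Hence no $f$-divergence between hidden groups can increase. Condition 1 does not refer to Wasserstein distances, so lotteries are necessary for any index that vanishes exactly at parity.

**Corollary 2.3 (Deterministic corrections).** *Assume (A1) and (A2). A deterministic intervention that is neither a function of $Z$ alone nor a function of $S$ alone has $\mathcal N(Y)>0$. If $Z$ has no atoms and $\mathcal U_1(Z)>0$, this applies to $Z_\lambda=(1-\lambda)Z+\lambda Z_1$ for every $\lambda\in(0,1]$.* The proof is in Appendix A.4.

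In the jointly Gaussian model of [8], independent attributes give a zero externality. Corollary 2.3 applies even to independent attributes.

For a rule meant to remain safe when the score distribution changes, harmlessness has an exact description.

**Proposition 2.4 (Harmlessness for all score distributions).** *Fix a positive table and a kernel $K_s(z)\in\mathcal P_2(\mathbb R)$, defined for all $z$ and $s$. The rule $Y\sim K_S(Z)$ is harmless for every law of $Z$ given $S$ if and only if it is a balanced lottery whose average $\bar K=(1-\varepsilon)M+\varepsilon\bar\kappa$ is nonexpansive.* The proof is in Appendix A.4.

## 3 Sharp Bounds on the Price of Harmless Correction

### 3.1 Arbitrary Scores

We regard functions of $S$ as vectors in $L^2(p)$. Let $\mathcal F$ be the space of centered functions of $D_1$. Let $\mathcal V=\operatorname{span}(q_1,\dots,q_\ell)$, which contains the constants. Define

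$$
\theta=\min\big\{\mathbb E|f(S)-v(S)|:\ f\in\mathcal F,\ \mathbb Ef^2=1,\ v\in\mathcal V\big\}.\tag{4}
$$

This number measures how well the table separates the two attributes. It is zero exactly when some nonconstant function of $D_1$ is a linear combination of the hidden-group proportions.

Let $\Pi(Z)$ be the infimum of the costs of harmless repairs, divided by $\sigma^2$. We read $u/0$ as $\infty$.

**Theorem 3.1 (Worst-case price).** *Let $u>0$.*

1. *For every table and every score with $\mathcal U_1(Z)\le u\sigma^2$,*
$$
\Pi(Z)\le\min\Big\{1,\ 33\,(k-1)^{2/3}\,(u/\theta^2)^{1/3}\Big\}.
$$
2. *For every positive table, there is a bounded score with $\mathcal U_1(Z)\le u\sigma^2$ and*
$$
\Pi(Z)\ge\tfrac1{144}\min\big\{1,\ (u/\theta^2)^{1/3}\big\}.
$$
3. *If the table is positive and $\theta=0$, this score can be chosen so that every harmless repair satisfies $\mathbb E[Z\mid Y]=\mathbb EZ$. In particular, $\Pi(Z)=1$.*

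The proof is in Appendix A.5.

Thus positive tables fall into two classes. If $\theta>0$, the price tends to zero with the disparity, uniformly over all scores. If $\theta=0$, removing an arbitrarily small disparity without risk can cost as much as discarding the score.

### 3.2 The Trade-off Between Cost and Externality

A practitioner might accept a small externality in exchange for a much lower cost. We now determine what this concession buys.

Fix a positive table. Let $\mu$ be centered, with a positive $C^1$ density on a compact interval $I$. Consider scores with

$$
\mathcal L(Z\mid S=s)=(1+\delta r_s)\mu,\qquad\delta\downarrow0,\tag{5}
$$

where the $r_s$ are bounded, $\int r_s\,d\mu=0$, and $\sum_sp_sr_s=0$. Put $\bar r_a=\sum_s\mathbb P(S=s\mid D_1=a)r_s$, and assume that these functions do not all vanish almost everywhere. Then $\mathcal U_1(Z)\asymp\delta^2$.

Define the linear program

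$$
c^\star=\inf\int(\sigma^2+y^2)\,\bar\lambda(dy),\qquad\bar\lambda=\sum_sp_s\lambda_s.\tag{6}
$$

The infimum is over finite nonnegative measures $\lambda_s$ on $I$, all of the same mass, such that

$$
\mathbb E[\lambda_S\mid D_2=h]=\bar\lambda\ \text{ for all }h,
\qquad
\mathbb E[\lambda_S\mid D_1=a]=\bar\lambda-\bar r_a\mu\ \text{ for all }a.
$$

We set $c^\star=\infty$ if there are no such measures, which can happen only when $\theta=0$.

Nonnegativity forces $\bar\lambda\ge(\max_a\bar r_a)\mu$. Hence

$$
c^\star\ge\int(\sigma^2+z^2)\max_a\bar r_a(z)\,\mu(dz)>0.\tag{7}
$$

When $D_1\perp D_2$, the first inequality is an equality: assign $(\max_b\bar r_b-\bar r_a)\mu$ to every stratum of group $a$.

Let $\mathcal E^\star(c)$ and $\mathcal N^\star(c)$ be the infima of $\mathcal E(Y)$ and $\mathcal N(Y)$ over all repairs of cost at most $c$.

**Theorem 3.2 (A sharp threshold).** *Fix $c'>0$. The following hold for all sufficiently small $\delta$.*

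1. *If $c'>c^\star$, a balanced lottery with $M$ equal to the identity is a harmless repair of cost at most $c'\delta$. Thus $\mathcal E^\star(c)=\mathcal N^\star(c)=0$ for $c\ge c'\delta$.*
2. *If $c'<c^\star$, then for all $c$ with $\mathcal U_1(Z)\le c\le c'\delta$,*
$$
\mathcal N^\star(c)\asymp\mathcal U_1(Z),\qquad\mathcal E^\star(c)\asymp\frac{\mathcal U_1(Z)}{\sqrt c}.\tag{8}
$$
3. *If $c^\star=\infty$, then (8) holds for $\mathcal U_1(Z)\le c\le c_0$, for some $c_0>0$ independent of $\delta$.*

*The implied constants depend only on $\mu$, $r$, $c'$ and the law of $(S,D_1,D_2)$.* The proof is in Appendix A.6.

When $c^\star$ is finite, harmless parity therefore costs $(c^\star+o(1))\delta$, whereas parity alone costs order $\delta^2$. Below the threshold, every repair has a compatible law under which the hidden attribute starts at exact parity and ends with a constant fraction of the disparity removed from $D_1$.

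## 4 An Explicitly Solvable Example

Let $D_1=\pm1$ be equiprobable, and let $Z$ have density $(1+\delta az)/2$ on $[-1,1]$ given $D_1=a$. The barycentric repair costs $\mathcal U_1(Z)\sim2\delta^2/15$, out of a variance of $1/3$.

Let $G=\pm1$ be an equiprobable region, independent of $(Z,D_1)$, and take $S=(D_1,G)$. Code the hidden attribute as $\pm1$, with table

$$
\mathbb E[D_2\mid S]=\rho D_1+\tau G,\qquad|\rho|+|\tau|<1.
$$

**Independent attributes ($\rho=0$).** With probability $\delta/(2+\delta)$, replace the score by $-D_1\sqrt V$, where $V$ is an independent uniform variable on $[0,1]$. Both groups then have density proportional to $1+\delta|z|$. This repair is harmless and costs $5\delta/12+O(\delta^2)$. By (7) and Theorem 3.2, the constant $5/12$ is optimal.

**Correlated attributes, uninformative region ($\rho\ne0$, $\tau=0$).** Here $\theta=0$, and the score is the one used to prove Theorem 3.1(3). For small $\delta$, no harmless repair does better than a constant.

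**Correlated attributes, informative region ($\rho\ne0$, $\tau\ne0$).** Put $g(S)=D_1-(\rho/\tau)G$. The measures

$$
\lambda_s(dz)=\big((1+|\rho/\tau|)|z|-g(s)z\big)\mu(dz)
$$

are feasible in (6), so $c^\star\le\frac5{12}(1+|\rho/\tau|)$. Regional variation in the census thus lowers the cost from the entire variance to order $\delta$, without any individual value of $D_2$ being collected.

## 5 Conclusion

A hidden attribute can be protected from a fairness intervention using census information alone. When the groups overlap and initial fairness is not ruled out, this protection requires a balanced lottery. The table determines whether such a lottery can be inexpensive.

The results concern population distributions. Our classification does not cover data that already prove the original score unfair for the hidden attribute, and we have not optimized the dependence on $k$ in Theorem 3.1. Lotteries also change some individual scores substantially. Where that is unacceptable, Theorem 2.2 is a reason to collect the missing attribute.

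## A Proofs

### A.1 Preliminaries

For a centered function $e(D_j)$ and a Lipschitz function $\chi$,

$$
\big|\sqrt{\mathcal U_j(Y)}-\sqrt{\mathcal U_j(Z)}\big|\le\|Y-Z\|_2,
\qquad
|\mathbb E[e(D_j)\chi(Y)]|\le\|e\|_2\operatorname{Lip}(\chi)\sqrt{\mathcal U_j(Y)}.\tag{9}
$$

The first inequality follows from the triangle inequality. For the second, subtract $\int\chi\,d\nu$ from $\chi(Y)$, then use $W_1\le W_2$ and Cauchy–Schwarz.

Now assume the setting of (5). The second inequality in (9) gives $\mathcal U_1(Z)\gtrsim\delta^2$. Conversely, the conditional distribution functions differ from that of $\mu$ by $O(\delta)$, and the quantile function of $\mu$ is Lipschitz. The monotone maps to $\mu$ therefore move points by $O(\delta)$, so $\mathcal U_1(Z)\lesssim\delta^2$.

We will use an explicit family of compatible laws. Put $q_{\min}=\min_{h,s}q_h(s)$. Let $d_h(z,s)$ satisfy

$$
\sum_hd_h=0,\qquad\int d_h(z,s)\,\mu(dz)=0,\qquad\|d\|_\infty\le q_{\min}/2.
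$$

For $\delta\|r\|_\infty<q_{\min}/2$, set

$$
\pi_h=\frac{q_h(S)+\delta\bar q_hr_S(Z)+d_h(Z,S)}{1+\delta r_S(Z)}.\tag{10}
$$

These probabilities are bounded away from zero, sum to one, and have conditional mean $q_h(S)$ given $S$.

Let $K_s(z)$ be the conditional law of $Y$ given $(Z,S)=(z,s)$. Write $\mathbb E_\otimes$ for expectation when $(Z,S)\sim\mu\otimes p$ and $Y\sim K_S(Z)$. The true law of $(Z,S,Y)$ has density $1+\delta r_S(Z)$ with respect to this law. Under (10), for bounded $H=H(Z,S,Y)$,

$$
\begin{aligned}
\mathcal L(Z\mid D_2=h)&=\Big(1+\bar q_h^{-1}\sum_sp_sd_h(\cdot,s)\Big)\mu,\\
\mathbb E\big[(\mathbf 1_{D_2=j}-\bar q_j)H\big]&=\mathbb E_\otimes\big[(q_j(S)-\bar q_j+d_j(Z,S))H\big].
\end{aligned}\tag{11}
$$

In particular, the law is neutral if $\sum_sp_sd_h(\cdot,s)=0$ for all $h$. Taking $d=0$ verifies (A2).

### A.2 Proof of Proposition 2.1

Write $\mu^h=\mathcal L(Z\mid D_2=h)$ and $\kappa^h=\mathcal L(L\mid D_2=h)$. Then

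$$
\mathcal L(Y\mid D_2=h)=(1-\varepsilon)\mu^hM+\varepsilon\kappa^h.\tag{12}
$$

Couple $\mu^h$ and $\nu$ optimally, then couple $M(z)$ and $M(z')$ through their quantiles. This gives $W_2(\mu^hM,\nu M)\le W_2(\mu^h,\nu)$. By joint convexity of $W_2^2$,

$$
W_2^2\big(\mathcal L(Y\mid D_2=h),(1-\varepsilon)\nu M+\varepsilon\nu'\big)\le(1-\varepsilon)W_2^2(\mu^h,\nu)+\varepsilon W_2^2(\kappa^h,\nu').
$$

Average over $h$ and minimize over $\nu,\nu'$ to obtain (3). The measures $\kappa^h$ depend only on the $\kappa_s$ and the table, and they coincide under balance. ∎

### A.3 Proof of Theorem 2.2

By (12), condition 2 implies condition 3 with $\bar K=(1-\varepsilon)M+\varepsilon\bar\kappa$. Condition 3 implies condition 1. Assume now condition 1, and let $\pi$ be the neutral law of (A2).

**Step 1: the kernel is additive.** Let $d(X)$ be bounded, with $\mathbb E[d\mid Z]=\mathbb E[d\mid S]=0$. For small $t$, replacing $(\pi_1,\pi_2)$ by $(\pi_1+td,\pi_2-td)$ gives another neutral law. Under both laws, $\mathbb P(Y\in B,D_2=1)=\bar q_1\mathbb P(Y\in B)$. Subtracting gives

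$$
\mathbb E[d(X)K(X,B)]=0\quad\text{for every Borel set }B.
$$

The space $L^2(Z)+L^2(S)$ is the orthogonal sum of $L^2(Z)$ and the finite-dimensional space $\{e(S)-\mathbb E[e(S)\mid Z]\}$, whose elements are bounded. It is therefore closed, and the projection of $K(X,B)$ onto it is bounded. Take $d$ to be the residual of this projection. Then $\mathbb Ed^2=\mathbb E[d\,K(X,B)]=0$. Hence

$$
K(X,B)=m_B(Z)+e_B(S)\quad\text{almost surely}
$$

for some functions $m_B$ and $e_B$.

Let $K_s(z)$ be the conditional law of $Y$ given $(Z,S)=(z,s)$, and put $\nu_s=\int K_s(z)\,\mu(dz)$. By (A1), $K_s(z,B)=m_B(z)+e_B(s)$ for every $s$ and $\mu$-almost every $z$. Let $B$ range over half-lines with rational endpoints. We obtain $K(X,\cdot)=K_S(Z)$ almost surely, and, for $\mu$-almost every $z$,

$$
K_s(z)-\nu_s=N(z),
$$

where the signed measure $N(z)$ has total mass zero and does not depend on $s$.

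**Step 2: positivity forces a lottery.** Let $\nu_\wedge=\bigwedge_s\nu_s$ be the largest measure below all the $\nu_s$, and call its mass $1-\varepsilon$. Then

$$
N(z)+\nu_\wedge=\bigwedge_sK_s(z)\ge0,
$$

and this measure has mass $1-\varepsilon$. Define

$$
(1-\varepsilon)M(z)=N(z)+\nu_\wedge,\qquad\varepsilon\kappa_s=\nu_s-\nu_\wedge,
$$

taking a component of weight zero to be the point mass at $0$. This gives (2). Under $\pi$, neither the left side of (12) nor $\mu^h$ depends on $h$. So the lottery is balanced.

**Step 3: genericity.** The neutral laws form a convex set. Within it, $Y\perp D_2$ is a closed affine condition, because the marginals of $Y$ and $D_2$ are fixed. If one neutral law violates this condition, so does every proper mixture of that law with one satisfying it. The violating laws are thus open and dense. ∎

### A.4 Proofs of Corollary 2.3 and Proposition 2.4

**Corollary 2.3.** Suppose the kernel (2) is a point mass. If $\varepsilon<1$, it equals $M(Z)$, and $Y$ is a function of $Z$. If $\varepsilon=1$, then $Y$ is a function of $S$.

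If $Z$ has no atoms, the conditional distribution functions $F_a$ are continuous. The $Q_a$ and their weighted average $\bar Q$ are strictly increasing. So $Z_\lambda$ has no atoms and is not a function of $S$.

If $Z_\lambda$ were a function of $Z$, (A1) would give $\bar Q\circ F_a=\bar Q\circ F_b$ $\mu$-almost everywhere, for all $a,b$. By continuity, $F_a=F_b$ on the support of $\mu$, and hence everywhere. This contradicts $\mathcal U_1(Z)>0$. ∎

**Proposition 2.4.** A balanced lottery satisfies $\mathcal L(Y\mid D_2=h)=\mu^h\bar K$. If $\bar K$ is nonexpansive, the coupling argument of Appendix A.2 proves harmlessness.

Conversely, apply Theorem 2.2 to a score that is uniform on $\{0,z\}$ and independent of $S$. It shows that $K_s(z)-K_s(0)$ does not depend on $s$, and that $\mathbb E[K_S(0)\mid D_2=h]$ does not depend on $h$. Step 2 above, with $\nu_s=K_s(0)$, gives one balanced lottery representation valid for all $z$.

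Finally, let $Z=z$ when $D_2=1$ and $Z=z'$ otherwise. Then

$$
\mathcal U_2(Z)=\bar q_1(1-\bar q_1)(z-z')^2,\qquad
\mathcal U_2(Y)=\bar q_1(1-\bar q_1)W_2^2\big(\bar K(z),\bar K(z')\big).
$$

Hence $\bar K$ is nonexpansive. ∎

### A.5 Proof of Theorem 3.1

**Lemma A.1.** *Suppose $\theta>0$. For every $f\in\mathcal F$ with $\|f\|_2=1$, there is a function $g(S)$ with*

$$
|g|\le1/\theta,\qquad\mathbb E[g\mid D_1]=f,\qquad\mathbb E[g\mid D_2]=0.
$$

*Proof.* Since $\theta>0$, the sum $\mathcal F+\mathcal V$ is direct. By (4), the functional $f'+v\mapsto\mathbb E[ff']$ is bounded by $\|f'\|_2\le\|f'+v\|_1/\theta$. By Hahn–Banach, it is represented by some $g$ with $|g|\le1/\theta$. Orthogonality to $\mathcal V$ gives $\mathbb E[g\mid D_2]=0$, and hence $\mathbb Eg=0$. The values of the functional on $\mathcal F$ then give $\mathbb E[g\mid D_1]=f$. ∎

**Part 1.** Normalize so that $\mathbb EZ=0$ and $\sigma=1$. Put $x=(k-1)\sqrt u/\theta$. If $x>1$, use the constant repair. Otherwise, let $t=x^{1/3}\le1$ and $b(z)=\sqrt{1+z^2}$. Let $M(z)$ be the law of

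$$
\sqrt{1-t^2}\,z+t\,b(z)N,\qquad N\text{ standard normal}.
$$

Since $b$ is 1-Lipschitz, using the same $N$ at two points shows that $M$ is nonexpansive. Its cost is $(1-\sqrt{1-t^2})^2+2t^2\le3t^2$.

Let $m(z,y)$ be the density of $M(z)$. At $y=\sqrt{1-t^2}\,z+tbn$,

$$
\partial_z\log m=\frac{\sqrt{1-t^2}\,n}{tb}+\frac{b'}b(n^2-1),\qquad1+y^2\le b^2(1+n^2).
$$

Cauchy–Schwarz gives $\mathbb E[(1+N^2)(|N|+|N^2-1|)]\le\sqrt6(1+\sqrt2)<6$. Therefore $\int(1+y^2)|\partial_zm|\,dy\le6b(z)/t$. Integrating in $z$,

$$
\int(1+y^2)\,|M(z)-M(z')|(dy)\le\frac6t|z-z'|\big(b(z')+|z-z'|\big).\tag{13}
$$

Let $e_1,\dots,e_{k-1}$ be an orthonormal basis of $\mathcal F$, and let $g_i$ be the functions given by Lemma A.1. Note that $|e_i|\le1/\theta$. Define signed measures of total mass zero by

$$
\zeta_i=\mathbb E[e_iM(Z)]=\mathbb E\big[e_i(M(Z)-M(Z_1))\big],
$$

where the equality uses $Z_1\perp D_1$. Apply (13), this independence, $\mathbb Eb(Z_1)^2\le2$, and $\sqrt u\le\theta$:

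$$
\int(1+y^2)\,d|\zeta_i|\le\frac6t\Big(\sqrt{2u}+\frac u\theta\Big)\le\frac{15\sqrt u}t.
$$

Set

$$
\Lambda=\theta^{-1}\sum_i|\zeta_i|,\qquad
\lambda_s=\Lambda-\sum_ig_i(s)\zeta_i,\qquad
K(X,\cdot)=\frac{M(Z)+\lambda_S}{1+\Lambda(\mathbb R)}.
$$

The $\lambda_s$ are nonnegative and all have mass $\Lambda(\mathbb R)$, so $K$ is a lottery. It is balanced because $\mathbb E[\lambda_S\mid D_2]=\Lambda$. It is therefore harmless by Proposition 2.1. It is a repair because

$$
\mathbb E[M(Z)\mid D_1]=\mu M+\sum_ie_i\zeta_i,\qquad
\mathbb E[\lambda_S\mid D_1]=\Lambda-\sum_ie_i\zeta_i.
$$

Using $(y-z)^2\le2y^2+2z^2$, its cost is at most

$$
3t^2+2\int(1+y^2)\,d\Lambda\le3t^2+30x/t=33x^{2/3}.
$$

**Part 2, for $\theta>0$.** Let $(f,v)$ attain the minimum in (4). Rescaling Lemma A.1 gives $g\perp\mathcal V$ with $|g|\le1$ and $\mathbb E[g\mid D_1]=\theta f$. Set

$$
n=\big\lceil(\theta^2/u)^{1/6}\big\rceil,\qquad\alpha=\frac1{2n^2},\qquad\chi(z)=\cos(2\pi nz).
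$$

Give $Z$ the density $1+\alpha g(s)\chi(z)$ on $[0,1]$ in stratum $s$. Then $Z$ is uniform, $\sigma^2=1/12$, and (A1) holds. The law $\pi_h=q_h(S)$ is neutral because $g\perp\mathcal V$, so (A2) holds too.

The distribution function of group $a$ is within $\alpha\theta|f(a)|/(2\pi n)$ of the identity. Hence

$$
\mathcal U_1(Z)/\sigma^2\le\frac{12\alpha^2\theta^2}{4\pi^2n^2}\le\frac{\theta^2}{n^6}\le u.
$$

By Theorem 2.2, any harmless repair is a balanced lottery. Let $c_M$ be the cost of its kernel $M$. All conditional densities of $Z$ are at least $1/2$, so

$$
\mathbb E(Y-Z)^2\ge(1-\varepsilon)c_M+\varepsilon/24.\tag{14}
$$

Parity gives

$$
0=\mathbb E[f\chi(Y)]=(1-\varepsilon)\alpha\theta\int_0^1\chi\,M\chi\,dz+\varepsilon\,\mathbb E[f\,\kappa_S(\chi)].
$$

The function $\kappa_S(\chi)-\bar\kappa(\chi)$ is bounded by $2$, and it is orthogonal to $\mathcal V$ by balance. Thus $|\mathbb E[f\kappa_S(\chi)]|\le2\|f-v\|_1=2\theta$. Also,

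$$
\int_0^1\chi\,M\chi\,dz\ge\tfrac12-\|\chi\|_2\|M\chi-\chi\|_2\ge\tfrac12-\sqrt2\,\pi n\sqrt{c_M}.
$$

So either $c_M>1/(32\pi^2n^2)$, or $(1-\varepsilon)\alpha\le8\varepsilon$ and hence $\varepsilon\ge\alpha/9$. In both cases, (14) is at least $1/(432n^2)$. Therefore $\Pi(Z)\ge1/(36n^2)$. The claim follows from $n^2\le4\max\{1,(\theta^2/u)^{1/3}\}$.

**Part 3, and Part 2 for $\theta=0$.** Choose $f\in\mathcal F\cap\mathcal V$ with $\|f\|_2=1$. In (5), take $\mu$ uniform on $[-1,1]$ and $r_s(z)=f(s)z$. For small $\delta$, we have (A1), (A2) and $\mathcal U_1(Z)\le u\sigma^2$. Moreover,

$$
\mathbb E[f\mid Z]=\delta Z,\qquad\mathbb E[Z\mid S]=\delta f/3.
$$

A harmless repair is a balanced lottery. Since $f\in\mathcal V$ is centered, $\mathbb E[f\kappa_S(B)]=0$ for every Borel set $B$. Consequently $\mathbb E[Z\kappa_S(B)]=0$, and parity reduces to $(1-\varepsilon)\mathbb E[ZM(Z,B)]=0$. Together these give $\mathbb E[Z\mathbf 1_{Y\in B}]=0$. Thus $\mathbb E[Z\mid Y]=0$, and the cost is at least $\sigma^2$. ∎

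### A.6 Proof of Theorem 3.2

We write $\mathcal U_1$ for $\mathcal U_1(Z)$, and we may assume $c<\sigma^2$ in Parts 2 and 3. Let $\mathcal V_0$ be the span of the functions $q_j-\bar q_j$. A *test function* is a smooth function on $\mathbb R$ whose derivative has compact support in the interior of $I$.

Steps 1 and 2 prove the upper bounds. Steps 3–5 show that every repair below the threshold creates a hidden disparity. Step 6 turns this into the larger bound on the externality.

**Step 1: above the threshold.** Take a feasible family in (6) with value below $c'$ and common mass $m$. Keep $Z$ with probability $1/(1+\delta m)$, and otherwise draw from $\lambda_S/m$.

This lottery is balanced, hence harmless. Every $D_1$-group receives the law $(\mu+\delta\bar\lambda)/(1+\delta m)$. The cost is at most $\delta(1+O(\delta))\int(\sigma^2+y^2)\,d\bar\lambda$. Since neutral laws exist, every intervention has $\mathcal E\ge\mathcal N\ge0$. This proves Part 1.

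**Step 2: upper bounds in (8).** By (9), $\mathcal N(Z_1)\le\mathcal U_1$ and $\mathcal E(Z_1)\le3\sigma\sqrt{\mathcal U_1}$. The latter suffices for $c\le2\mathcal U_1$.

For $c>2\mathcal U_1$, take $Y=(1-t)Z_1$ with $t=\sqrt{c/2}/\sigma$. Since $Z_1=\mathbb E[Z\mid U]$, its cost is $\mathcal U_1+t^2\mathbb EZ_1^2\le c$. By (9),

$$
\mathcal U_2(Y)\le(1-t)^2\Big(\sqrt{\mathcal U_2(Z)}+\sqrt{\mathcal U_1}\Big)^2
\le(1-t)^2\Big(\frac{\mathcal U_2(Z)}{1-t}+\frac{\mathcal U_1}t\Big).
$$

Hence $\mathcal E(Y)\le\sqrt2\,\sigma\,\mathcal U_1/\sqrt c$.

**Step 3: a dual certificate.** Fix $c'<c''<c^\star$. Consider triples $(f,v,\beta)$, where $f:I\to\mathcal F$ and $v:I\to\mathcal V_0$ are polynomial maps and $\beta$ is a centered function of $S$. Put

$$
\psi_s(y)=f_s(y)+v_s(y)+\beta_s,\qquad J(f)=-\sum_sp_s\int f_sr_s\,d\mu.
$$

By density of polynomials, nonnegative measures $(\lambda_s)$ are feasible in (6) exactly when $\sum_sp_s\int\psi_s\,d\lambda_s=J(f)$ for every triple. The components $f$, $v$ and $\beta$ encode parity, balance and equality of masses, respectively.

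The nonnegative families with objective at most $c''$ form a convex weak-* compact set $\mathcal C$, and none of them is feasible. Regard them as linear functionals on triples. Strict separation from the functional $J$ gives a triple with

$$
\sup_{\lambda\in\mathcal C}\sum_sp_s\int\psi_s\,d\lambda_s<J(f).
$$

Since $0\in\mathcal C$, we can rescale so that $J(f)=c''$. Testing a single atom in a single stratum, with objective $c''$, yields

$$
\psi_s(y)<\sigma^2+y^2\quad\text{for all }s\text{ and }y\in I.
$$

Choose a 1-Lipschitz test function $\vartheta:\mathbb R\to I$ so close to the identity on $I$ that

$$
J(f\circ\vartheta)>c',\qquad\psi_s(y)\le R(y):=\int(y-\vartheta(z))^2\mu(dz)\quad\text{on }I.
$$

Then $\omega_s=\psi_s/R$ is smooth, $\omega_s\le1$, and $\sum_sp_s\omega_s=0$. None of these choices depends on $\delta$.

**Step 4: a cheap repair creates disparity.** Let $Y$ be a repair of cost at most $c\le c'\delta$. Put $\tilde Y=\vartheta(Y)$, and put $\phi_i=\vartheta^i-\int\vartheta^i\,d\mu$ for the powers $i=1,2$. Then

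$$
(\tilde Y-\vartheta(Z))^2=R(\tilde Y)+\phi_2(Z)-2\tilde Y\phi_1(Z).
$$

The left side is at most $(Y-Z)^2$. Multiply by $\omega_S(\tilde Y)\le1$ and take $\mathbb E_\otimes$. Since $\beta$ is centered,

$$
(1+O(\delta))c'\delta\ \ge\ \mathbb E_\otimes f_S(\tilde Y)+\mathbb E_\otimes v_S(\tilde Y)
+\mathbb E_\otimes\big[\omega_S(\tilde Y)\big(\phi_2(Z)-2\tilde Y\phi_1(Z)\big)\big].\tag{15}
$$

Parity gives $\mathbb Ef_S(\tilde Y)=0$. As $f\circ\vartheta$ is Lipschitz,

$$
\mathbb E_\otimes f_S(\tilde Y)=-\delta\,\mathbb E_\otimes[r_S(Z)f_S(\tilde Y)]=\delta J(f\circ\vartheta)+O(\delta\sqrt c).
$$

Since $J(f\circ\vartheta)>c'$, the last two terms of (15) sum to at most $-\gamma_0\delta$, for a fixed $\gamma_0>0$ and all small $\delta$.

Expand $v$ in the functions $q_j-\bar q_j$, and expand $\omega$ in a basis of centered functions $e(S)$. Those two terms become a fixed finite sum of terms of the forms

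$$
A_{j,\chi}=\mathbb E_\otimes[(q_j(S)-\bar q_j)\chi(Y)],\qquad
B_{e,i,\chi}=\mathbb E_\otimes[e(S)\phi_i(Z)\chi(Y)],
$$

where each $\chi$ is a test function. One of these terms has absolute value at least a fixed multiple of $\delta$.

- If it is $A_{j,\chi}$, take $d=0$ in (10). By (11), the covariance of $\mathbf 1_{D_2=j}$ and $\chi(Y)$ is $A_{j,\chi}$.
- If it is $B_{e,i,\chi}$, take $j=1$ and $d_1=-d_2=\pm\eta\,e(s)\phi_i(z)$, with all other $d_h$ zero. Here $\eta>0$ is fixed so that $\|d\|_\infty\le q_{\min}/4$. The covariance is $A_{1,\chi}\pm\eta B_{e,i,\chi}$. For one of the two signs, its absolute value is at least $\eta|B_{e,i,\chi}|$.

All these laws are neutral. Allowing also $-\chi$, we have found $\gamma>0$ and a finite list of triples $(d,j,\chi)$, independent of $\delta$ and $Y$, such that one of them satisfies

$$
\mathbb E[\xi_{D_2}\chi(Y)]\ge\gamma\delta,\qquad\text{where }\xi_h=\mathbf 1_{h=j}-\bar q_j.\tag{16}
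$$

By (9), $\mathcal N(Y)\gtrsim\delta^2\asymp\mathcal U_1$.

**Step 5: the case $c^\star=\infty$.** The map $g\mapsto\mathbb E[g\mid D_1]$ sends $\mathcal V^\perp$ into $\mathcal F$. The orthogonal complement of its image in $\mathcal F$ is $\mathcal F\cap\mathcal V$. Let $\Gamma$ be a linear right inverse on the image.

If $\bar r(z)\perp\mathcal F\cap\mathcal V$ for almost every $z$, then $\lambda_s=(C-(\Gamma\bar r)_s)\mu$ is feasible for a large constant $C$. In particular, $\theta>0$ implies $c^\star<\infty$.

If $c^\star=\infty$, there is therefore $f\in\mathcal F\cap\mathcal V$ for which $\sum_sp_sf_sr_s$ does not vanish almost everywhere. Choose a test function with $\int\chi\sum_sp_sf_sr_s\,d\mu=1$. For any repair of cost at most $c$, parity gives

$$
\mathbb E_\otimes[f_S\chi(Y)]=-\delta\,\mathbb E_\otimes[r_S(Z)f_S\chi(Y)]=-\delta\big(1+O(\sqrt c)\big).
$$

Since $f\in\mathcal V_0$, the left side is a fixed combination of the $A_{j,\chi}$. Thus (16), and the resulting bound on $\mathcal N(Y)$, hold for all $c\le c_0$ if $c_0$ is small enough.

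**Step 6: the lower bound on the externality.** We add a small initial hidden disparity in the direction found in (16). Let $w$ and $F$ be the density and distribution function of $\mu$. The function $b=-(w\chi')'/w$ is bounded and has $\mu$-mean zero.

For $0\le t\le t_0$, with $t_0$ fixed and small, replace $d_h$ in (10) by $d_h+t\bar q_h\xi_hb(z)$. This is again a compatible law. By (11), the distribution function of $Z$ given $D_2=h$ is

$$
F^h=F-t\xi_hw\chi'.
$$

At $t=0$ the law is neutral, so $\mathbb E[\xi_{D_2}\chi(Z)]=0$. Hence (11) and (16) give, under the new law,

$$
\mathbb E\big[\xi_{D_2}(\chi(Y)-\chi(Z))\big]\ge\gamma\delta-O(t\sqrt c).\tag{17}
$$

Let $Q^h=(F^h)^{-1}$, let $\bar Q=\sum_h\bar q_hQ^h$, and let $T_h=\bar Q\circ F^h$, extended by the identity outside $I$. Each $T_h$ is an increasing homeomorphism, and $\sum_h\bar q_hT_h^{-1}=\mathrm{id}$. Since $w$ is positive and $C^1$,

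$$
Q^h(F(z))=z+t\xi_h\chi'(z)+O(t^2).
$$

As $\sum_h\bar q_h\xi_h=0$, we get $\bar Q(F(z))=z+O(t^2)$. Therefore, uniformly on $\mathbb R$,

$$
T_h(y)=y-t\xi_h\chi'(y)+O(t^2).\tag{18}
$$

Define dual potentials by

$$
\Phi_h'(y)=2(y-T_h(y)),\qquad\Psi_h(x)=\min_y\big[(y-x)^2-\Phi_h(y)\big].
$$

The minimum is attained at $y=T_h^{-1}(x)$, and $\Psi_h'(x)=2(x-T_h^{-1}(x))$. Thus $\sum_h\bar q_h\Psi_h$ is a constant $C_0$.

Integrating $(y-x)^2\ge\Phi_h(y)+\Psi_h(x)$ against the couplings in (1) gives $\mathcal U_2(Y)\ge\mathbb E\Phi_{D_2}(Y)+C_0$. For $Z$, equality holds, as shown by the maps $T_h$, which send all hidden groups to the same law. Hence

$$
\mathcal U_2(Y)-\mathcal U_2(Z)\ge\mathbb E\big[\Phi_{D_2}(Y)-\Phi_{D_2}(Z)\big].
$$

By (18), $\Phi_h-2t\xi_h\chi$ is $O(t^2)$-Lipschitz. Combining this with (17),

$$
\mathcal E(Y)\ge2t\gamma\delta-Ct^2\sqrt c\qquad(0\le t\le t_0),
$$

where one constant $C$ serves for the whole finite list of triples.

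Take $t=\gamma\delta/(C\sqrt c)$. Since $c\ge\mathcal U_1\gtrsim\delta^2$, enlarging $C$ ensures that $t\le t_0$. We conclude that

$$
\mathcal E(Y)\ge\frac{\gamma^2\delta^2}{C\sqrt c}\gtrsim\frac{\mathcal U_1}{\sqrt c}.
$$

This completes Parts 2 and 3. ∎
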